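# The Price of Restricted Adaptivity in Stochastic Makespan Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the expected makespan of independent stochastic jobs on $m$ identical machines when reassigning a job takes time $\delta$ (delay policies) or is possible only every $\delta$ time units (shift policies). Write $\delta=\kappa\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the cost of an optimal fully adaptive policy. Sagnol and Schmidt genannt Waldschmidt gave an $O(\log\log m)$-approximation for constant $\kappa$ and asked whether a constant ratio is possible for $\kappa=O(1/\log\log m)$. We show that it is. In each class we give a policy that uses only the expected processing times and has ratio
$$2+\kappa\log_2\log_2 m+O\big(\kappa\log_2(2+1/\kappa)\big).$$
For $40/\log_2 m\le\kappa\le1$ we prove a lower bound with the same first two terms, so neither the constant $2$ nor the coefficient of $\log_2\log_2 m$ can be improved there. We also determine the exact leading constant of both classes for every fixed $\kappa$ as $m\to\infty$, and the worst-case ratio up to a constant factor for all $\kappa$ and $m$.

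## 1 Introduction

When job durations are uncertain, a scheduler gains much from moving waiting jobs to machines that have become idle. Such moves are rarely free. In an operating theatre, for example, a patient and a team need notice before they change rooms. We ask how much makespan is lost when changes of plan take time.

We work with the problem $P\,\|\,\mathbb E[C_{\max}]$. A set $\mathcal J$ of jobs must be processed without preemption on $m$ identical machines. The processing times $P_j\ge0$ are independent and have finite means. A *non-anticipatory policy* bases each decision on what it has observed so far, and it may leave machines idle [11]. Given the history at any decision, the jobs not yet started are therefore independent and have their original distributions. Let $\mathrm{OPT}$ be the optimal expected makespan of such a policy, and put
$$W:=\frac1m\sum_{j\in\mathcal J}\mathbb E[P_j],\qquad M:=\mathbb E\Big[\max_{j\in\mathcal J}P_j\Big].$$
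Then $\mathrm{OPT}\ge\max\{W,M\}$. List scheduling has expected makespan at most $W+M\le2\,\mathrm{OPT}$ [6]. Throughout, $\log$ denotes the binary logarithm.

The following two classes were introduced by Sagnol and Schmidt genannt Waldschmidt [12]. We use the same letter for both parameters.

**Definition 1.1 (delay and shift policies).** Consider non-anticipatory policies in which every job not yet started is assigned to one machine and can start only there. The initial assignment is free.

- In a *$\delta$-delay policy*, jobs can be reassigned at any time, but a job reassigned at time $t$ cannot start before $t+\delta$.
- In a *$\delta$-shift policy*, jobs can be reassigned only at integer multiples of $\delta$. The reassignment at such a time precedes all job starts at that time.

The last convention matters only for jobs of length zero, and it is implicit in the lower bound of [12].

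For $\kappa>0$, let $\rho^{\rm delay}(m,\kappa)$ be the supremum, over all instances with $m$ machines and $\mathrm{OPT}>0$, of the optimal cost of a $(\kappa\cdot\mathrm{OPT})$-delay policy divided by $\mathrm{OPT}$. Define $\rho^{\rm shift}(m,\kappa)$ in the same way. We call these quantities the *price* of the two classes.

**Related Work.** The closest work is [12]. Its main theorem is an $O(\log\log m)$-approximation for constant $\kappa$. The policy repeatedly moves waiting jobs to available machines, and the analysis shows that each repetition roughly squares the remaining fraction of the load. A repetition lasts $\delta+\Omega(W)$ time units, so the guarantee does not improve as $\kappa\to0$. The same paper obtains a lower bound of order $\kappa\log\log m$ for small $\kappa$ from Bernoulli jobs. It leaves open whether a constant ratio is possible for $\kappa=O(1/\log\log m)$. We are not aware of a later improvement. We take both the squaring idea and the use of Bernoulli instances from [12].

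Without any reassignment, the price is $\Theta(\log m/\log\log m)$ [4, 7]. The best fixed assignment can be approximated within a constant factor [10], by an argument that treats exceptionally large realizations separately, as we also do. Alemán Espinosa et al. [1] study another form of limited adaptivity, in which a few machines are reserved for each job and the final assignment is chosen after all sizes are known.

Handing out work in batches of geometrically decreasing size is the *factoring* rule of Hummel, Schonberg and Flynn [9] for parallel loops. Bast [3] analyzes such rules when each batch incurs an overhead. For work stealing with latency $\delta$, Gast et al. [5] bound the overhead by $O(\delta\log(\text{total work}/\delta))$. Our first phase is a version of factoring. Our doubly exponential thresholds follow the pattern of layered induction [2].

**Our Contribution.** Define
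$$c^{\rm shift}(\kappa):=\frac{\kappa}{\log(\lceil\kappa\rceil+1)},\qquad c^{\rm delay}(\kappa):=\min_{d\in\{1,2,\dots\}}\frac{\kappa+d-1}{\log(d+1)}.$$

**Theorem 1.2.** *Let $m\ge4$, and let $\rho$ stand for either $\rho^{\rm delay}$ or $\rho^{\rm shift}$.*

*(a) For every $\kappa>0$,*
$$\rho(m,\kappa)\le2+\kappa\log\log m+60\,\kappa\log(2+1/\kappa).$$
*If $40/\log m\le\kappa\le1$, then also*
$$\rho(m,\kappa)\ge2+\kappa\log(\kappa\log m)-O(\kappa).$$

*(b) For every fixed $\kappa>0$, as $m\to\infty$,*
$$\rho^{\rm shift}(m,\kappa)\sim c^{\rm shift}(\kappa)\log\log m,\qquad \rho^{\rm delay}(m,\kappa)\sim c^{\rm delay}(\kappa)\log\log m.$$

*(c) For every $\kappa>0$,*
$$\rho(m,\kappa)=\Theta\left(1+\min\left\{\frac{\kappa\log\log m}{\log(2+\kappa)},\ \frac{\log m}{\log\log m}\right\}\right).$$

*The hidden constants in (a) and (c) are absolute.*

Part (a) answers the question of [12]. If $\kappa\log\log m\to c<\infty$, our policies have ratio at most $2+c+o(1)$. Provided that $\kappa\ge40/\log m$, no policy of either class has a better worst-case ratio, even with full knowledge of the distributions. In particular, a delay of order $\mathrm{OPT}/\log m$ can already cost a factor $2-o(1)$.

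Part (b) gives the optimal constant in the setting of the main theorem of [12]. Both constants equal $\kappa$ for $\kappa\le1$, but they are not equal in general. For example, $c^{\rm shift}(2)=2/\log3$ and $c^{\rm delay}(2)=3/\log3$. Part (c) shows that the price grows sublinearly in $\kappa$, and that it is bounded exactly when $\kappa=O(1/\log\log m)$.

**Organization.** Sections 2 and 3 prove the upper and lower bounds of Theorem 1.2. Section 4 lists the remaining gaps. The appendix contains the probabilistic tools.

## 2 Upper Bound

**Theorem 2.1.** *Let $m\ge4$ and $\delta=\kappa\cdot\mathrm{OPT}>0$. Each of the following guarantees is achieved by a deterministic $\delta$-delay policy and by a deterministic $\delta$-shift policy.*

*(a) $\mathbb E[C_{\max}]\le W+M+\delta\log\log m+60\,\delta\log(2+W/\delta)$.*

*(b) For fixed $\kappa$ and $m\to\infty$, the ratio is at most $(c(\kappa)+o(1))\log\log m$, where $c$ is $c^{\rm delay}$ or $c^{\rm shift}$, respectively.*

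*(c) For $\kappa\le\log m$, the ratio is $O\big(1+\kappa\log\log m/\log(2+\kappa)\big)$.*

*The policies in (a) and (c) use only $\delta$ and the expected processing times. Those in (b) also use $\kappa$.*

The policies have two phases. The first halves the remaining load repeatedly and wastes only $O(\delta)$ time per machine for each halving. The second reduces the load doubly exponentially. It needs only a small fraction $\eta$ of the machines, so any time spent waiting for them is paid for by the work of the other machines. This is why $W$ and $M$ appear with coefficient one.

Jobs with mean zero can be run at time $0$, so we assume that all means are positive. For a set $S$ of jobs write $\mu(S):=\sum_{j\in S}\mathbb E[P_j]$. A *batch* is an ordered set of jobs.

**Lemma 2.2.** *For every integer $q\ge1$, a set $S$ of jobs can be split into at most $q$ batches with the following property. If either the first or the last job is deleted from a batch, the rest has expected load at most $\mu(S)/q$.*

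*Proof.* Add the jobs to the current batch in non-increasing order of their means. Close the batch as soon as its expected load reaches $\mu(S)/q$. This creates at most $q$ batches. Without its last job, a batch has expected load less than $\mu(S)/q$. Its first job has at least the mean of its last job. ∎

A machine is *running* at time $t$ if it has a job that started before $t$ and completes after $t$. Otherwise it is *idle* at $t$. Let $R$ always denote the current set of jobs not yet started, and put
$$\eta:=\min\{1/2,\ \delta/W\},\qquad y:=\frac{\mu(R)}{\eta m}.$$

**Definition 2.3 (the two-phase policy).** The policy has a delay version and a shift version. Its parameters are an integer $a\ge0$ and, in the delay version, a window length for each round. A job is started only as part of a batch that has been handed to a machine. All other jobs wait wherever they are assigned. The policy stops when $R=\emptyset$.

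*First phase.* There are $a$ consecutive *stages*, the first beginning at time $0$. A stage proceeds as follows.

1. Split $R$ into at most $2m$ batches by Lemma 2.2, and put them in a pool.
2. Call a machine *free* if it is idle and holds no batch with unstarted jobs. At each multiple $t$ of $\delta$, hand one batch to every free machine, as long as the pool lasts. The machine begins the batch at time $t+\delta$ and works through it without interruption.
3. If the last batch is handed out at time $t_1$, the stage ends at $t_1+2\delta$. All batches are then dissolved.

*Second phase.* This phase consists of *rounds*. A round proceeds as follows.

1. Wait until the first time $t$ at which at least $\eta m$ machines are idle. In the shift version, $t$ must also be a multiple of $\delta$. The round begins at $t$.
2. If $q$ machines are idle, split $R$ into at most $q$ batches by Lemma 2.2, and hand them to distinct idle machines.
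3. These machines work through their batches without interruption, starting jobs only within a *window*. The window is $[t,t+\delta)$ in the shift version. In the delay version it is $[t+\delta,t+\delta+w)$, where $w>0$ is the window length.
4. The round ends with its window, and all batches are dissolved.

Dissolving a batch does not affect a running job. The two versions are a $\delta$-delay policy and a $\delta$-shift policy, respectively. We first account for all time outside the rounds.

**Lemma 2.4.** *At the end of the first phase, $y\le2^{-a}W/\eta$. Moreover, if $L$ is the total length of all rounds, then*
$$\mathbb E[C_{\max}]\le W+M+(7a+3)\delta+\mathbb E[L].$$

*Proof.* Consider a stage that begins with the job set $R$. When it ends, the first job of every batch has started. Each machine holds at most one batch with unstarted jobs. By Lemma 2.2, the remaining expected load is at most $m\cdot\mu(R)/(2m)$. This proves the first claim.

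Next we bound the idle time in the stage. Divide it into periods $[t,t+\delta)$, and consider a period with $t+\delta<t_1$. Every machine that is free at $t$ or at $t+\delta$ receives a batch at that time. A machine that is not free at $t$ works without interruption until it runs out of work. Hence every machine with idle time in this period receives a batch at $t$ or at $t+\delta$. Each of the at most $2m$ batches thus accounts for at most $2\delta$ idle time. At most three periods of the stage are not covered by this argument. The total idle time in the stage is therefore at most $7m\delta$. If $V_1$ is the work done in the first phase, that phase lasts at most $V_1/m+7a\delta$.

Let $V_2$ be the work done after the first phase. We claim that the total waiting time between rounds, including the wait before the first one, is at most $\delta+V_2/((1-\eta)m)$.

In the delay version, more than $(1-\eta)m$ machines are running whenever the policy waits, and the claim follows. In the shift version, the policy waits during a period $[t,t+\delta)$ only if more than $(1-\eta)m$ machines are running at $t$. Machines resume work only at multiples of $\delta$, so these machines have worked throughout $[t-\delta,t)$. We charge the waiting period to this preceding period. Distinct waiting periods are charged to distinct periods, and at most one of those lies in the first phase. This proves the claim.

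Every job has started by the end of the last stage or round. Since $V_1+V_2\le\sum_jP_j$, we get
$$C_{\max}\le\frac{\sum_jP_j}{(1-\eta)m}+(7a+1)\delta+L+\max_jP_j.$$
Take expectations and use $W/(1-\eta)\le W+2\eta W\le W+2\delta$. ∎

To count the rounds, fix a number $s>0$, an integer $d\ge1$ and a threshold $\theta>M$. For $d=1$ we allow $\theta=\infty$, and then read both $(d-1)\theta$ and $\ln\frac{\theta}{\theta-M}$ as $0$. Put
$$K:=\left\lceil\frac{\log\log m}{\log(d+1)}\right\rceil,\qquad y_k:=s\cdot2^{-2k-3-(d+1)^k}\quad(0\le k\le K).$$
The *level* of a round is the largest $k\le K$ such that $y\le y_k$ at its beginning. Note that $y_0=s/16$.

**Lemma 2.5.** *Suppose that $y\le s/16$ at the end of the first phase. Suppose also that every round of level $k$ has a window of length at least $d\,s\,2^{-k}+(d-1)\theta$. Then the expected number of rounds is at most*
$$K+3+2\ln\frac{\theta}{\theta-M}.$$
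*If $\theta=\infty$, the expected number of rounds of level $k$ is at most $1+2^{-k}$.*

We derive the theorem before proving this lemma.

*Proof of Theorem 2.1.* (a) Take $s=\delta$, $d=1$, $\theta=\infty$ and
$$a=\max\{0,\lceil\log(16W/(\eta\delta))\rceil\}.$$
Then $y\le s/16$ after the first phase. Since $W/(\eta\delta)\le(2+W/\delta)^2$, we have $a\le5+2\log(2+W/\delta)$.

In the delay version, give a round of level $k$ the window length $\delta2^{-k}$. The policy can compute the level from the means. In both versions a round of level $k$ lasts at most $\delta(1+2^{-k})$. By Lemma 2.5,
$$\mathbb E[L]\le\delta\sum_{k=0}^K(1+2^{-k})^2\le(K+7)\delta\le(\log\log m+8)\delta.$$
The claim follows from Lemma 2.4, because
$$7a+11\le46+14\log(2+W/\delta)\le60\log(2+W/\delta).$$

For the remaining parts, scale time so that $\mathrm{OPT}=1$. Then $\delta=\kappa$, $W\le1$, $M\le1$ and $\eta\ge\min\{1/2,\kappa\}$.

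(b) For the shift version take $d=\lceil\kappa\rceil$. Since $d-1<\kappa$, we can fix a finite $\theta>1$ with $(d-1)\theta<\kappa$. Put $s=(\kappa-(d-1)\theta)/d$. Some $a=O_\kappa(1)$ ensures $y\le s/16$. Each round lasts $\kappa$, so Lemmas 2.4 and 2.5 give
$$\mathbb E[C_{\max}]\le\kappa K+O_\kappa(1)=c^{\rm shift}(\kappa)\log\log m+O_\kappa(1).$$

For the delay version let $d$ attain the minimum in $c^{\rm delay}(\kappa)$. Take $s=1/\log\log m$ and $\theta=1+s$, and use the constant window length $ds+(d-1)\theta$. Some $a=O_\kappa(1+\log(1/s))$ ensures $y\le s/16$. Each round lasts $\kappa+d-1+(2d-1)s$. The expected number of rounds is at most $K+3+2\ln(1+1/s)$. Hence
$$\mathbb E[C_{\max}]\le c^{\rm delay}(\kappa)\log\log m+O_\kappa(1+\log\log\log m).$$

(c) Choose $a$ as in (a), and let all windows have length $\delta$. Each round then lasts at most $2\delta$. The parameters $s,d,\theta$ now occur only in the analysis.

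If $\kappa\le34$, the parameters of (a) give $\mathbb E[C_{\max}]=O(1+\kappa\log\log m)$.

If $\kappa>34$, then $\eta=1/2$ and $a=0$, so $y\le2$ initially. Take $s=32$, $\theta=2$ and $d=\lfloor\kappa/34\rfloor$. The hypotheses of Lemma 2.5 hold, and we obtain
$$\mathbb E[C_{\max}]\le2+3\kappa+2\kappa(K+5)=O\Big(\kappa+\frac{\kappa\log\log m}{\log\kappa}\Big).$$
For $\kappa\le\log m$ the second term dominates. ∎

*Proof of Lemma 2.5.* Call a job *huge* if $P_j>\theta$. A round of level $k<K$ *succeeds* if $y\le y_{k+1}$ at its end. A round of level $K$ succeeds if no job remains. A round *fails* if it does not succeed although no huge job is started in it. We show that, given the history at its beginning, a round of level $k$ fails with probability at most $2^{-k-1}$.

Let the round begin with the job set $R$, the value $y\le y_k$ and $q\ge\eta m$ idle machines. Then $\mu(R)/q\le y_k$. Put $X_j:=P_j\mathbf 1_{\{P_j\le\theta\}}$. Call a batch *slow* if the sum of $X_j$ over all its jobs except the last is at least the window length. By Lemma 2.2 this sum has mean at most $y_k$. Lemma A.3, applied with $s2^{-k}$ in place of $s$, shows that a batch is slow with probability at most $z_k^d$, where
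$$z_k:=\frac{y_k}{s2^{-k}}=2^{-k-3-(d+1)^k}.$$
The number $B$ of slow batches thus satisfies $\mathbb E[B]\le qz_k^d$.

Suppose that no huge job is started in the round. If a batch still has an unstarted job at the end, then its started jobs fill the window and do not include its last job. So the batch is slow. The first job of every batch has started. By Lemma 2.2, the new value of $y$ is therefore at most $By_k/q$.

For $k<K$, Markov's inequality bounds the failure probability by
$$\frac{y_k}{y_{k+1}}\,z_k^d=4\cdot2^{d(d+1)^k}\cdot2^{-d(k+3)-d(d+1)^k}\le2^{-k-1}.$$
For $k=K$, failure requires $B\ge1$. Since $(d+1)^K\ge\log m$, this has probability at most $mz_K\le2^{-K-3}$.

Let $n_k$ be the number of rounds of level $k$. It is at most $|\mathcal J|$, because every round starts a job. Let $h_k$ count those rounds of level $k$ in which a huge job is started. Levels never decrease, so at most one round of each level succeeds. Hence
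$$\mathbb E[n_k]\le1+\mathbb E[h_k]+2^{-k-1}\mathbb E[n_k],$$
which gives $\mathbb E[n_k]\le1+2^{-k}+2\mathbb E[h_k]$. If $\theta=\infty$, then $h_k=0$. Otherwise $\sum_kh_k$ is at most the number of huge jobs, whose mean is at most $\ln\frac{\theta}{\theta-M}$ by Lemma A.2. Summing over $k$ completes the proof. ∎

Since $W/\delta\le1/\kappa$, Theorem 2.1 gives the upper bounds in Theorem 1.2(a) and (b). A fixed assignment belongs to both classes, so Lemma A.4 gives $\rho=O(\log m/\log\log m)$ for all $\kappa$. For $\kappa>\log m$, the minimum in Theorem 1.2(c) is of this order. Together with Theorem 2.1(c), this proves the upper bound in Theorem 1.2(c).

## 3 Lower Bound

For an integer $\nu\le m$, let $I_\nu$ be the instance with $m\nu$ independent jobs, each of length $1$ with probability $1/m$ and of length $0$ otherwise. We call a job of length $1$ *long*. We use two such instances:

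- the *light* instance, with $\nu=\lfloor m/10\rfloor$;
- the *heavy* instance, with $\nu=m-\lceil m^{2/3}\rceil$.

**Theorem 3.1.** *Let $\delta=\kappa\cdot\mathrm{OPT}$. For all sufficiently large $m$, each of the following is a lower bound on the ratio of every $\delta$-delay policy and every $\delta$-shift policy on one of these two instances.*

*(a) $2+\kappa\log(\kappa\log m)-O(\kappa)$, if $40/\log m\le\kappa\le1$.*

*(b) $c(\kappa)\log\log m-O_\kappa(1)$ for fixed $\kappa$, where $c$ is $c^{\rm delay}$ or $c^{\rm shift}$, respectively.*

*(c) $\Omega\big(\min\{\kappa\log\log m/\log(2+\kappa),\ \log m/\log\log m\}\big)$, for every $\kappa>0$.*

This gives the lower bounds of Theorem 1.2, since $\rho\ge1$ and bounded values of $m$ are absorbed by the hidden constants.

Fix a policy. It may idle, and it may choose the order of the jobs on each machine adaptively. We call a quantity *negligible* if it is at most $\exp(-m^{\Omega(1)})$ in absolute value. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We take union bounds over at most polynomially many such events.

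Let $\lambda(t)$ be the number of jobs not started before time $t$, divided by $m^2$. The *assignment at time $t$* is the one in force just before any job starts at $t$. For a shift policy, it includes the reassignment made at $t$, if there is one.

If $\lambda(T)\ge m^{-1/2}$, then one of the remaining jobs is long except with probability $e^{-\sqrt m}$. Hence, for every fixed time $T$,
$$\lambda(T)\ge m^{-1/2}\ \text{ w.h.p.}\quad\Longrightarrow\quad C_{\max}\ge T+1\ \text{ w.h.p.}\tag{1}$$

**Lemma 3.2.** *For both instances, $\mathrm{OPT}-1$ is negligible. For the light instance and large $m$, we also have $\mathrm{OPT}\le1$.*

*Proof.* Let $X\sim\mathrm{Bin}(m\nu,1/m)$ be the number of long jobs. The makespan is at least $\lceil X/m\rceil$, and list scheduling attains this value. Therefore
$$1-\mathbb P(X=0)\le\mathrm{OPT}\le1-\mathbb P(X=0)+\nu\,\mathbb P(X>m).$$
We have $4^{-\nu}\le\mathbb P(X=0)\le e^{-\nu}$. For the heavy instance, $\mathbb P(X>m)$ is negligible by Lemma A.1. For the light instance and large $m$,
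$$\nu\,\mathbb P(X>m)\le\nu\binom{m\nu}{m}m^{-m}\le\nu(e/10)^m\le4^{-\nu}.\qquad∎$$

The theorem rests on two further lemmas. The first limits how fast $\lambda$ can decrease.

**Lemma 3.3.** *Fix $t\ge0$ and $\Delta>0$. Let $D:=\lceil\Delta\rceil$ and*
$$v(\cdot):=\log\frac{(64D)^2}{\lambda(\cdot)}.$$
*With high probability, the following statements hold whenever $(D+1)v(t)\le\frac12\log m$.*

*(i) For a policy of either class, if $t$ is a multiple of $\delta$ and $\Delta\le\delta$, then $v(t+\Delta)\le(D+1)v(t)$.*

*(ii) For a $\delta$-delay policy, either $v(t+\Delta)\le(D+1)v(t)$, or $v(t+\delta+d-1)\le(d+1)v(t)$ for some $d\in\{1,\dots,D\}$.*

The second lemma is the source of the constant $2$. In the heavy instance, idle machines become scarce as quickly as the load decreases. The load therefore decreases only geometrically until time $1$.

**Lemma 3.4.** *Consider the heavy instance with $32/\log m\le\delta\le1$, and let $k_0:=\lfloor1/\delta\rfloor$. For a policy of either class, $\lambda(k_0\delta)\ge\frac12\,8^{-k_0}$ with high probability.*

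*Proof of Theorem 3.1.* We begin with a bound for the light instance that holds for both classes. Let $\Delta=\delta$ and $D=\lceil\delta\rceil\le\lceil\kappa\rceil$. Since $\lambda(0)\ge1/20$, we have $v(0)\le17+2\log D$. Put
$$k:=\left\lfloor\frac{\log\big(\log m/(2v(0))\big)}{\log(D+1)}\right\rfloor.$$
Suppose that $k\ge0$. Applying Lemma 3.3(i) at the times $0,\delta,\dots,(k-1)\delta$ gives $v(k\delta)\le(D+1)^kv(0)\le\frac12\log m$ w.h.p. By (1),
$$C_{\max}\ge k\delta+1\quad\text{w.h.p.}\tag{2}$$

(a) If $\kappa>1/2$, we use the light instance. Here $D=1$, so (2) gives the ratio $\kappa\log\log m-O(1)$. This is the claim in this range.

If $\kappa\le1/2$, we use the heavy instance. For large $m$, Lemma 3.2 gives $32/\log m\le\delta\le1$. Take $\Delta=\delta$, so that $D=1$. By Lemma 3.4, w.h.p.
$$v(k_0\delta)\le13+3k_0\le16/\delta.$$
Let $k_1:=\lfloor\log(\delta\log m)\rfloor-5\ge0$. Applying Lemma 3.3(i) $k_1$ times gives, w.h.p.,
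$$v((k_0+k_1)\delta)\le2^{k_1}\cdot16/\delta\le\tfrac12\log m.$$
By (1), w.h.p.
$$C_{\max}\ge(k_0+k_1)\delta+1\ge2+\delta\log(\delta\log m)-7\delta.$$
Taking expectations, replacing $\delta$ by $\kappa$ and dividing by $\mathrm{OPT}$ change this bound by a negligible amount. That amount is $O(\kappa)$, because $\kappa\ge40/\log m$.

(b) For shift policies the claim follows from (2), since $D\le\lceil\kappa\rceil$ and $v(0)=O_\kappa(1)$.

For delay policies we again use the light instance. Let $\gamma:=c^{\rm delay}(\delta)$. Then $\gamma\le\delta\le\kappa$, and $\gamma-c^{\rm delay}(\kappa)$ is negligible. Fix an integer $D=D(\kappa)$ with $D/\log(D+1)\ge\kappa$, let $\Delta=D$, and put
$$T:=\gamma\log\frac{\log m}{2(D+1)v(0)}.$$
With high probability, Lemma 3.3(ii) holds simultaneously at all times $i\delta+j\le T$ with integers $i,j\ge0$.

Starting from $t=0$, we construct a sequence of times of the form $i\delta+j$ that satisfy $v(t)\le v(0)2^{t/\gamma}$. If $t\le T$, then $(D+1)v(t)\le\frac12\log m$, so the lemma applies. According to which alternative holds, we move to $t+D$ or to $t+\delta+d-1$. The invariant is preserved because
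$$D+1\le2^{D/\gamma}\qquad\text{and}\qquad d+1\le2^{(\delta+d-1)/\gamma}.$$
The first time $t'>T$ in the sequence still satisfies $v(t')\le\frac12\log m$. Thus $\lambda(T)\ge\lambda(t')\ge m^{-1/2}$ w.h.p. The claim follows from (1), since $T=c^{\rm delay}(\kappa)\log\log m-O_\kappa(1)$.

(c) We use the light instance. Let $\kappa_0:=\log m/(10\log\log m)$. For large $m$ and any $D\le\kappa_0+1$, we have $v(0)\le3\log\log m$ and hence $(D+1)v(0)\le\frac12\log m$.

If $\kappa\le\kappa_0$, it follows that $k\ge1$ in (2), and that $k=\Omega(\log\log m/\log(2+\kappa))$. If $\kappa>\kappa_0$, apply Lemma 3.3(i) once, with $t=0$ and $\Delta=\kappa_0\cdot\mathrm{OPT}\le\delta$. By (1), the ratio is $\Omega(\kappa_0)$. ∎

It remains to prove the two lemmas.

*Proof of Lemma 3.3.* Condition on the history and the assignment at time $t$, and suppose that $(D+1)v(t)\le\frac12\log m$. Put $\lambda:=\lambda(t)$ and $x:=\lambda/(64D)$. Then $x^{D+1}\ge m^{-1/2}$. In particular, $xm\ge1$ and $D\le\log m$.

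*Groups.* Let $\ell:=\lfloor\lambda m/(6D)\rfloor$, so that $8xm\le\ell\le m$. Split the unstarted jobs of each machine into groups of exactly $3D\ell\le\lambda m/2$ jobs and a smaller remainder. The remainders contain fewer than $\lambda m^2/2$ jobs in total, so there are at least $m$ groups. Let $H_0$ be a set of $m$ groups. A job *leaves* its group when it is first started or reassigned.

*Steps.* For $i=1,\dots,D$, let step $i$ be the time interval $[t+i-1,t+i)\cap[t,t+\Delta)$. For each group and each step, draw a separate sequence of independent $\mathrm{Bernoulli}(1/m)$ variables. Use its successive entries as the lengths of the jobs that leave this group by being started in this step. All other jobs use further independent variables. The unstarted jobs are independent and identically distributed, so this does not change the distribution of the schedule.

Call a group *stopped* in step $i$ if one of the first $\ell$ entries of its sequence for that step equals $1$. These events are independent. Each has probability
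$$1-(1-1/m)^\ell\ge\frac{\ell}{2m}\ge4x.$$
All jobs of a group are on one machine, and a long job blocks this machine for the rest of the step. So at most $\ell$ jobs leave a stopped group by being started in that step.

*Induction.* Let $H_i$ consist of the groups in $H_{i-1}$ that are stopped in step $i$ and lose at most $\ell$ jobs by reassignment in that step. The set $H_{i-1}$ is independent of the sequences for step $i$.

Suppose that $|H_{i-1}|\ge x^{i-1}m$. The expected number of its groups that are stopped in step $i$ is at least $4x^im\ge4\sqrt m$. By Lemma A.1, at least $2x^im$ of them are stopped, except with probability $e^{-\sqrt m/2}$. Then either $|H_i|\ge x^im$, or at least $x^im\cdot\ell\ge x^{i+1}m^2$ distinct jobs are reassigned in step $i$.

A group in $H_D$ has lost at most $2D\ell$ jobs, so at least $\ell$ of its jobs are unstarted at time $t+\Delta$. Therefore, w.h.p., one of the following holds:

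1. $\lambda(t+\Delta)\ge x^{D+1}$.
2. For some $d\le D$, at least $x^{d+1}m^2$ distinct jobs are reassigned in step $d$.

*Conclusion.* For any $d\ge1$ and any time $t'$, the inequality $\lambda(t')\ge x^{d+1}$ implies
$$v(t')\le(d+1)\big(v(t)-\log(64D)\big)+2\log(64D)\le(d+1)v(t).$$
Under a delay policy, a job reassigned in step $d$ cannot start before $t+d-1+\delta$. This proves (ii). It also proves (i) for delay policies, because $v$ is non-decreasing and $t+d-1+\delta\ge t+\Delta$ there. For a shift policy under the assumptions of (i), the second alternative cannot occur. ∎

*Proof of Lemma 3.4.* For $0\le k\le k_0$, let $u_k$ be the number of machines that have not started a long job before time $k\delta$, and let $r_k:=m\lambda(k\delta)$. No machine starts two long jobs before time $1$. Hence exactly $m-u_k$ long jobs have started before $k\delta$, among $m(\nu-r_k)$ started jobs in total.

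Listed in the order in which the jobs start, the job lengths are independent $\mathrm{Bernoulli}(1/m)$ variables. By Lemma A.1, w.h.p. the number of long jobs among the first $j$ is within $m^{2/3}$ of $j/m$ for every $j\le m\nu$. Since $m-\nu=\lceil m^{2/3}\rceil$, we obtain w.h.p.
$$u_k-3m^{2/3}\le r_k\le u_k\qquad(0\le k\le k_0).\tag{3}$$

Now let $k<k_0$. Condition on the history and the assignment at time $k\delta$, and suppose that $r_k\le u_k$ and $u_k\ge8^{-k}m$. In both classes, every job started on a machine during $[k\delta,(k+1)\delta)$ is assigned to that machine at time $k\delta$.

Let $q_i$ be the number of unstarted jobs assigned to the $i$-th of the $u_k$ machines. Then $\sum_iq_i\le mr_k\le mu_k$. If none of these $q_i$ jobs is long, the machine is also counted by $u_{k+1}$. These events are independent. By convexity, the expected number of them that occur is
$$\sum_i(1-1/m)^{q_i}\ge u_k(1-1/m)^m\ge u_k/4.$$
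By Lemma A.1, $u_{k+1}\ge u_k/8$ except with probability $e^{-u_k/32}$. This probability is negligible, because $k_0\le(\log m)/32$ gives $u_k\ge8^{-k_0}m\ge m^{29/32}$.

Starting from $u_0=m$, we conclude that $u_{k_0}\ge8^{-k_0}m$ w.h.p. For large $m$, (3) then gives $r_{k_0}\ge\frac12\,8^{-k_0}m$. ∎

## 4 Conclusion

We determined the price of delay and shift policies up to a constant factor for all parameters, and asymptotically for every fixed $\kappa$. For $40/\log m\le\kappa\le1$, the price is $2+\kappa\log\log m$ up to an additive $O(\kappa\log(2/\kappa))$, and policies that know only the means attain this bound.

Two gaps remain. The first is the additive term just mentioned. The second concerns $\kappa=o(1/\log m)$, where our results place the price between $1$ and $2+o(1)$. It would be interesting to know how small the delay must be for the price to tend to $1$.

## References

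[1] D. Alemán Espinosa, N. Garg, S. Ibrahimpur, N. Olver, and C. Swamy. Stochastic load balancing with machine reservations. arXiv:2607.25183, 2026.

[2] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 29(1):180–200, 1999.

[3] H. Bast. On scheduling parallel tasks at twilight. *Theory of Computing Systems*, 33:489–563, 2000.

[4] F. Eberle, A. Gupta, N. Megow, B. Moseley, and R. Zhou. Configuration balancing for stochastic requests. *Mathematical Programming*, 2025.

[5] N. Gast, M. Khatiri, D. Trystram, and F. Wagner. A new analysis of work stealing with latency. arXiv:1805.00857, 2018.

[6] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

[7] A. Gupta, A. Kumar, V. Nagarajan, and X. Shen. Stochastic load balancing on unrelated machines. *Mathematics of Operations Research*, 46(1):115–133, 2021.

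[8] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

[9] S. F. Hummel, E. Schonberg, and L. E. Flynn. Factoring: a method for scheduling parallel loops. *Communications of the ACM*, 35(8):90–101, 1992.

[10] J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30(1):191–217, 2000.

[11] R. H. Möhring, F. J. Radermacher, and G. Weiss. Stochastic scheduling problems I: general strategies. *Zeitschrift für Operations Research*, 28(7):193–260, 1984.

[12] G. Sagnol and D. Schmidt genannt Waldschmidt. Restricted adaptivity in stochastic scheduling. In *Proceedings of ESA 2021*, LIPIcs 204, pages 79:1–79:14, 2021. arXiv:2106.15393.

## A Useful results in probability theory

The results in this appendix are standard. We include short proofs of all but the first.

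**Lemma A.1 (Chernoff bounds).** *Let $Z$ be a sum of independent Bernoulli variables with $\mathbb E[Z]=z$, and let $u>0$. Then*
$$\mathbb P(Z\le z/2)\le e^{-z/8},\qquad\mathbb P(|Z-z|\ge u)\le2e^{-u^2/(2z+u)}.$$

**Lemma A.2.** *For every finite $\theta>M$, we have $\sum_j\mathbb P(P_j>\theta)\le\ln\frac{\theta}{\theta-M}$.*

*Proof.* By independence and Markov's inequality,
$$\exp\Big(-\sum_j\mathbb P(P_j>\theta)\Big)\ge\prod_j\mathbb P(P_j\le\theta)=\mathbb P\big(\max_jP_j\le\theta\big)\ge1-\frac M\theta.\qquad∎$$

The next lemma uses the stopping argument behind the inequality of Hoffmann-Jørgensen [8].

**Lemma A.3.** *Let $X_1,\dots,X_r$ be independent with values in $[0,\theta]$ and total mean at most $b$. For every $s>0$ and every integer $d\ge1$,*
$$\mathbb P\Big(\sum_iX_i\ge ds+(d-1)\theta\Big)\le(b/s)^d.$$
*For $d=1$, no upper bound on the variables is needed.*

*Proof.* For $d=1$ this is Markov's inequality. In general, scan the variables in order and close a block as soon as its sum reaches $s$. A closed block has sum less than $s+\theta$, and the final open block has sum less than $s$. The event in question therefore requires $d$ closed blocks. Given any initial sequence of closed blocks, the remaining variables are independent of it and have total mean at most $b$. By Markov's inequality, one more block closes with probability at most $b/s$. ∎

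**Lemma A.4 (see [1, 4]).** *For $m\ge4$, some fixed assignment has expected makespan $O(\log m/\log\log m)\cdot\mathrm{OPT}$.*

*Proof.* Assign the jobs independently and uniformly at random. Condition on processing times that are not all zero, and let $U:=\max\{\frac1m\sum_jP_j,\ \max_jP_j\}$. The load of machine $i$ divided by $U$, denoted $Y_i$, is a sum of independent $[0,1]$-valued variables with total mean at most $1$. Hence $\mathbb E[e^{\beta Y_i}]\le\exp(e^\beta-1)$ for $\beta>0$. Jensen's inequality with $\beta=\ln\ln m$ gives
$$\mathbb E\big[\max_iY_i\big]\le\frac{\ln m+e^\beta}{\beta}=\frac{2\ln m}{\ln\ln m}.$$
Since $\mathbb E[U]\le W+M\le2\,\mathrm{OPT}$, the claim follows by averaging over the assignment. ∎
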